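# Node failures can destabilize the asynchronous primal Schur method in linear elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the error of the asynchronous primal Schur method stays bounded when compute nodes keep failing. For homogeneous isotropic elasticity, discretized by P1 elements in two or three dimensions, the worst-case answer is negative. Let the nodes covering one fixed ball well inside the body fail repeatedly and resume from the initial guess, or from the latest checkpoint. For every $\Lambda>1$ and all sufficiently small subdomains, some periodic pattern of pauses and failures, with no communication delay, makes the error grow faster than $\Lambda^m$ in the number $m$ of failures. The splitting is assumed to be local, symmetric, bounded below by a fixed multiple of the diagonal, and convergent when there are neither failures nor delays. The threshold on the subdomain size does not depend on the damping. With sufficient damping, by contrast, pauses alone do not prevent convergence, and $m$ resets to the initial guess multiply the error of synchronous relaxation, or of restarted preconditioned conjugate gradients, by at most $\sqrt{m+1}$.

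## 1 Introduction

Fault tolerance is one of the main arguments for asynchronous iterations on large computing platforms (see, e.g., [1]). A process that loses its data can resume from the initial guess or from a checkpoint, and the other processes need not react. The classical theory [4, 6] supports this practice. It rests on contraction in a weighted maximum norm, where overwriting some components by older ones cannot create an error larger than those already seen.

Gbikpi-Benissan and Magoulès [9] brought asynchronous iterations to the primal Schur framework. With local Schur complements $S^{(i)}$, a splitting matrix $M$ and weights $I^{(i)}$ summing to the identity, they established convergence under the condition

$$\rho\Big(\sum_{i=1}^p\big|I^{(i)}-M^{-1}S^{(i)}\big|\Big)<1. \tag{1}$$

In their experiments with node failures, the solver competed well with restarted conjugate gradients. These experiments, however, concern linear elasticity with a damped diagonal splitting, for which (1) was not verified. We ask here whether, in that setting, repeated failures at least leave the error bounded.

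We show that they need not. Precisely, if the subdomains are small enough, failures of one fixed group of nodes can multiply the error, on average, by any prescribed factor each (Theorem 1). No message has to be delayed. It suffices that some processes pause while others iterate. The result covers the splittings used in [9], with any damping factor $\alpha\ge1$, as long as pauses alone do not already prevent convergence. It also implies that, on such decompositions, no damping makes the failure-free method convergent for all delays (Corollary 1). For sufficiently damped splittings, neither pauses alone nor resets alone cause exponential growth (Theorems 2 and 3).

The mechanism is as follows. A failure leaves a sharp jump in the displacement, and the processes that work during a pause approximately solve a Dirichlet problem. The Lamé system is known to violate the maximum modulus principle [14, 18], but a single solve gains only a constant factor. We construct a sequence of local solves that makes a jump overshoot in the mean over a whole sphere. The overshoot is then a larger jump at a coarser scale, so the gain can be compounded.

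The closest negative result known to us is due to Ainsworth and Glusa [2]. They proved that the two-grid method is not resilient when faulty intermediate values are replaced by zero. In their model the iterate is protected, and the instability comes from the coarse correction. Here there is no coarse space, and part of the iterate is lost. On the positive side, lost subspace corrections are analyzed in [10], and local recovery of lost unknowns is developed in [12, 15]. Recent work on asynchronous iterations treats randomized updates with bounded delays [5], or takes delays as the fault model [7].

Section 2 gathers the tools and the model. Section 3 proves the amplification of a jump for the continuous problem. Section 4 transfers it to the Schur iteration and discusses stable cases, and Section 5 concludes.

## 2 Preliminary notions

### 2.1 Convergence analysis tools

**Notation.** We write $\rho$ for the spectral radius, $\preceq$ for the order of quadratic forms, and $|v|_{\mathcal A}^2:=v^{\mathsf T}\mathcal Av$. In $\mathbb R^d$, the first basis vector is $\mathbf e_1$, and
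$$B_r:=\{|x|<r\},\qquad \Sigma_\delta:=\{1-\delta<|x|<1+\delta\}.$$

**Lemma 1.** *Let $\mathcal U$ be a finite set of square matrices such that, in some norm, $\|Uv\|<\|v\|$ whenever $U\in\mathcal U$ and $Uv\ne v$. Then every sequence $v^{k+1}=U_kv^k$ with $U_k\in\mathcal U$ converges, and its limit is fixed by each matrix used infinitely often.*

*Proof.* See [8]. ∎

The next lemma is a standard fact from the theory of the joint spectral radius (see, e.g., [13]).

**Lemma 2.** *If a convex combination $T$ of finitely many $n\times n$ matrices satisfies $\rho(T)>\Lambda>0$, then, for some $q\ge1$, a product of $q$ of these matrices has spectral radius greater than $\Lambda^q$.*

*Proof.* The series $\sum_q t^q\operatorname{tr}T^q$ has a pole at the reciprocal of each nonzero eigenvalue. Hence $\limsup_q|\operatorname{tr}T^q|^{1/q}=\rho(T)$, and $|\operatorname{tr}T^q|>n\Lambda^q$ for some $q$. Since $T^q$ is a convex combination of products of length $q$, one of them satisfies the same inequality. ∎

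The following is a variant of collectively compact approximation [3].

**Lemma 3.** *Let $\mathcal T_n=\mathcal C_n+\mathcal K_n$ and $\mathcal T=\mathcal C+\mathcal K$ be bounded operators on a Hilbert space. Assume that $\|\mathcal C_n\|\le1$, that $\mathcal C_n\to\mathcal C$ strongly, that $\mathcal K$ is compact, and that $u_n\rightharpoonup u$ implies $\mathcal K_nu_n\to\mathcal Ku$ in norm. If $\Lambda\ge1$ and $\rho(\mathcal T_n)\le\Lambda$ for all $n$, then $\rho(\mathcal T)\le\Lambda$.*

*Proof.* By the analytic Fredholm theorem, $\mathcal T$ has at most countably many eigenvalues outside the closed unit disc. Take $\Lambda'>\Lambda$, arbitrarily close to $\Lambda$, such that none has modulus $\Lambda'$.

We claim that the resolvents of the $\mathcal T_n$ are uniformly bounded on the circle $|\sigma|=\Lambda'$. Otherwise, along a subsequence, there are points $\sigma_n\to\sigma$ of the circle and unit vectors $u_n\rightharpoonup u$ with $(\sigma_n-\mathcal T_n)u_n\to0$. Then $(\sigma_n-\mathcal C_n)u_n\to\mathcal Ku$, and the Neumann series gives $u_n\to(\sigma-\mathcal C)^{-1}\mathcal Ku$ in norm. So $\|u\|=1$ and $\mathcal Tu=\sigma u$, a contradiction.

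Cauchy's formula now gives $\|\mathcal T_n^k\|\le C\Lambda'^k$ for all $n$ and $k$. This bound passes to the strong limit $\mathcal T^k$. ∎

### 2.2 Asynchronous iterations framework

Consider the interface problem
$$Sz=\sum_{i=1}^pg^{(i)},\qquad S:=\sum_{i=1}^pS^{(i)},$$
where $S$ is symmetric positive definite. Each $S^{(i)}$ is symmetric positive semidefinite and is supported on the set $\Gamma_i$ of interface unknowns of subdomain $i$, meaning that its other rows and columns vanish.

In the method of [9], process $i$ holds a copy $z^{(i)}$, initially equal to a common guess $z^0$. At step $k$, the processes $i\in P^{(k)}$ compute
$$z^{(i),k+1}=\sum_{j=1}^p\Big[I^{(j)}z^{(j),\tau^i_j(k)}+M^{-1}\big(g^{(j)}-S^{(j)}z^{(j),\tau^i_j(k)}\big)\Big],\qquad \tau^i_j(k)\le k,$$
and the others keep their copies. Every process is updated infinitely often. The errors $e^{(i)}:=z^{(i)}-z$ start from $e^0:=z^0-z$ and obey

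$$e^{(i),k+1}=\sum_{j=1}^pQ^{(j)}e^{(j),\tau^i_j(k)},\qquad Q^{(j)}:=I^{(j)}-M^{-1}S^{(j)},\qquad i\in P^{(k)}. \tag{2}$$

**Definition 1.** A schedule is *delay-free* if $\tau^i_j(k)=k$ for all $i,j,k$. This is the free steering model [19], in which processes may pause but always read current data. A delay-free step is *synchronous* if all processes are updated.

**Definition 2.** A *failure* of a set $F$ of processes overwrites their copies between two steps. In *reset* mode, each is replaced by $z^0$. In *rollback* mode, each is replaced by its value at the latest checkpoint, a time at which all copies were recorded. A *scenario* is a schedule together with its failures and checkpoints.

Reset mode is the one simulated in [9]. The communication buffers are also reset there; in a delay-free scenario they are refilled before the next update.

**Remark.** Under (1), some vector $w>0$ satisfies $\sum_i|Q^{(i)}|w\le w$. An entry-wise bound $|e^0|\le cw$ then holds for all copies at all times, whatever the delays and failures.

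### 2.3 Domain decomposition framework

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polyhedron, clamped on a nonempty union of faces. We choose the origin and the unit of length so that $\overline{B_3}\subset\Omega$. The Lamé coefficients are constant, with $\mu>0$ and $d\lambda+2\mu>0$. We normalize $\mu=1$ and set $\gamma:=1+\lambda>0$.

Let $V$ be the closure in $H^1(\Omega)^d$ of the smooth fields vanishing on the clamped faces. By Korn's inequality, it is a Hilbert space for
$$a(u,v):=\int 2\,\nabla^su:\nabla^sv+\lambda\operatorname{div}u\operatorname{div}v,$$
where $\nabla^s$ is the symmetric gradient. Its norm is written $\|\cdot\|$.

Let $V_h\subset V$ be the P1 space on a simplicial mesh whose shape-regularity constant is at most $\kappa$. The simplices are partitioned into closed subdomains $\Omega_1,\dots,\Omega_p$ of diameter at most $H\le1$. Nothing else is assumed about their shapes or their numbers of simplices. Interface nodes are those belonging to at least two subdomains. Let $a_i$ be the part of $a$ carried by $\Omega_i$, let $A^{(i)}_{\Gamma\Gamma}$ be the interface block of its matrix, and let $S^{(i)}$ be the corresponding Schur complement.

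We identify an interface vector with its extension of least energy in $V_h$. These extensions form a subspace $X_h$, on which $v^{\mathsf T}S^{(i)}u=a_i(u,v)$. Element matrices are positive semidefinite of order $d(d+1)$, so

$$S^{(i)}\preceq A^{(i)}_{\Gamma\Gamma}\preceq d(d+1)\operatorname{diag}A^{(i)}_{\Gamma\Gamma}. \tag{3}$$

**Assumption 1.** Each matrix $M^{(i)}:=MI^{(i)}$ is symmetric, is supported on $\Gamma_i$, and satisfies $M^{(i)}\succeq\theta\operatorname{diag}A^{(i)}_{\Gamma\Gamma}$ for a fixed $\theta>0$.

**Assumption 2.** Without failures, the iteration converges to the solution for every initial guess and every periodic delay-free schedule.

Note that $M=\sum_iM^{(i)}$. The practical choice proposed in [9] is

$$M=\alpha\operatorname{diag}A_{\Gamma\Gamma},\qquad I^{(i)}=(\operatorname{diag}A_{\Gamma\Gamma})^{-1}\operatorname{diag}A^{(i)}_{\Gamma\Gamma},\qquad\alpha\ge1, \tag{4}$$

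with $A_{\Gamma\Gamma}=\sum_iA^{(i)}_{\Gamma\Gamma}$. It satisfies Assumption 1 with $\theta=1$. By (3) and Theorem 2 below, it satisfies Assumption 2 at least when $\alpha>d(d+1)$.

## 3 Amplification of a jump by local solves

### 3.1 Local replacements

If $v$ has compact support, integration by parts gives

$$a(u,v)=\int\nabla u:\nabla v+\gamma\operatorname{div}u\operatorname{div}v. \tag{5}$$

In this section we use (5) on $\mathbb R^d$. A *solution* is a field satisfying $\Delta u+\gamma\nabla\operatorname{div}u=0$.

**Definition 3.** For a bounded open Lipschitz set $D$ and $u\in H^1_{\rm loc}$, the *replacement* $\mathcal R_Du$ is the $H^1_{\rm loc}$ field that equals $u$ outside $D$ and is a solution in $D$. A *sweep* is a finite product of replacements.

Replacements are linear and bounded in $H^1$. They fix solutions and are covariant under isometries and dilations. If $\overline D\subset\Omega$, then $I-\mathcal R_D$ is the orthogonal projection of $V$ onto $H^1_0(D)^d$.

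We start from a mean value identity of classical type.

**Lemma 4.** *If $u\in H^1(B)^d$ is a solution in a ball $B$ of radius $R$ with outer normal $\nu$, then*
$$\int_Bu=\frac R{d+\gamma}\int_{\partial B}(I+\gamma\nu\nu^{\mathsf T})u.$$

*Proof.* Center $B$ at the origin and let $\phi:=(R^2-|x|^2)\xi$ with $\xi\in\mathbb R^d$. Then $\Delta\phi+\gamma\nabla\operatorname{div}\phi=-2(d+\gamma)\xi$. On $\partial B$, we have $\partial_\nu\phi+\gamma(\operatorname{div}\phi)\nu=-2R(I+\gamma\nu\nu^{\mathsf T})\xi$. Test the equation of $u$ with $\phi\in H^1_0(B)^d$ and move the derivatives onto $\phi$. ∎

### 3.2 Overshoot at a planar front

**Notation.** With $u_1$ denoting the first component of $u$, we set
$$\ell(u):=\int_{x_1>0}u_1\,dx,\qquad\psi(t):=\min\{1,\max\{0,-t\}\}.$$

The next lemma is the only place where $\gamma\neq0$ is essential. It is false for the Laplace operator.

**Lemma 5.** *For every nonzero compactly supported $w\in H^1(\mathbb R^d)^d$, there is a sweep $G$ with $\ell(Gw)<0$.*

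*Proof.* Let $\mathcal M\subset\mathbb R^d$ be the closed convex cone generated by the vectors $\int Gw$, where $G$ ranges over all sweeps. Fix $u=Gw$, a unit vector $n$ and a real $t$. Let $D_R$ be the ball of radius $R$ centered at $(t-R)n$. Near the support of $u$, its boundary tends to the plane $n\cdot x=t$. Lemma 4 and the continuity of traces give

$$\lim_{R\to\infty}\frac{d+\gamma}R\int\mathcal R_{D_R}u=(I+\gamma nn^{\mathsf T})\int_{n\cdot x=t}u. \tag{6}$$

The right-hand side therefore belongs to $\mathcal M$. The Radon transform is injective, so some plane integral of $w$ is nonzero and $\mathcal M\ne\{0\}$. Integrating (6) over $t$ shows that $\mathcal M$ is invariant under every matrix $I+\gamma nn^{\mathsf T}$.

Suppose that $\mathcal M\ne\mathbb R^d$. Then some unit vector $\eta$ makes an angle of at least $\pi/2$ with all nonzero vectors of $\mathcal M$. Choose a unit vector $\xi\in\mathcal M$ minimizing this angle. In a plane containing $\xi$ and $\eta$, obtain $n$ by turning $\xi$ toward $\eta$ by $\pi/4$. The vector $(I+\gamma nn^{\mathsf T})\xi=\xi+\gamma n/\sqrt2$ lies in $\mathcal M$ and makes a smaller angle with $\eta$, a contradiction.

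Hence some $u=Gw$ satisfies $\int u_1<0$, and so $\int_{x_1=s}u_1<0$ for some $s$. Apply (6) with $n=-\mathbf e_1$ and $t=-s$. The fields $u_R:=\mathcal R_{D_R}u$ satisfy $\int(u_R)_1\le-cR$ for large $R$, with $c>0$.

It remains to discard the part of this integral over $\{x_1\le0\}$. There, $u_R$ is supported in a fixed slab, on a set of volume $O(R^{(d-1)/2})$. Since $a(u_R,u_R)\le a(u,u)$, Friedrichs' inequality bounds its $L^2$ norm in that slab. The discarded part is thus $O(R^{(d-1)/4})=o(R)$, and $\ell(u_R)<0$ for large $R$. ∎

We need the same conclusion for a planar front, which is not compactly supported. The idea is to let the front leak into a row of nearly closed chambers and then to push it far away. Each chamber retains an almost isolated bump, to which Lemma 5 applies.

**Lemma 6.** *There are $t_0\in(-1,0)$ and a sweep $G$ such that the field $f(x):=\psi(x_1-t_0)\mathbf e_1$ satisfies $\ell(Gf)<0$.*

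*Proof.* Let $t_0:=-1+\varepsilon$ with $0<\varepsilon<1/2$, and let $E:=\overline{B_{1/2}}$. Constants $C$ below are independent of $\varepsilon$ and of the parameter $R$.

*Step 1: one chamber.* On $\partial B_1$, the field $f$ is a nonnegative multiple of $\mathbf e_1$, supported on the cap $\{x_1\le t_0\}$. Write its integral over $\partial B_1$ as $\omega_\varepsilon\mathbf e_1$. Let $K(x,y)$ be the Poisson kernel of the Lamé system in $B_1$, which is smooth on $B_1\times\partial B_1$. As $\varepsilon\to0$,
$$k_\varepsilon:=\omega_\varepsilon^{-1}\mathcal R_{B_1}f\ \longrightarrow\ k:=K(\cdot,-\mathbf e_1)\mathbf e_1\qquad\text{in }C^1(E).$$
The limit does not vanish identically on $E$. Otherwise, rotational covariance would give $K(x,y)y=0$ for all $x\in E$ and $y\in\partial B_1$, and the solution $u(x)=x$ would vanish on $E$.

Let $w_\varepsilon,w\in H^1_0(B_1)^d$ be the solutions in $B_1\setminus E$ that equal $k_\varepsilon$ and $k$ on $E$, extended by zero. Then $w_\varepsilon\to w\ne0$ in $H^1$. Lemma 5 provides a sweep $G_0$ with $\ell(G_0w)=-\eta_0<0$. Fix $L\ge2$ such that its domains lie in $B_L$.

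*Step 2: many chambers.* Write $x=(x_1,x')$ and take $R>(L+1)^2$. Let $c$ range over the points of $\{0\}\times(2L\mathbb Z)^{d-1}$ with $|c|_\infty\le R-L$. Their number $N$ is of order $R^{d-1}$, and the balls $c+B_L$ are disjoint. Define
$$Y:=(t_0-\sqrt R,\,t_0)\times(-R,R)^{d-1},\qquad D:=\Big(Y\cup\bigcup_c(c+B_1)\Big)\setminus\bigcup_c(c+E).$$
The spheres cross the face of $Y$ transversally, so $D$ is Lipschitz. Let
$$u:=\omega_\varepsilon^{-1}\,\mathcal R_D\prod_c\mathcal R_{c+B_1}f.$$

To estimate $u$, take a $1$-Lipschitz cutoff $\zeta(x')\in[0,1]$ that equals $1$ for $|x'|_\infty\le R-1$ and $0$ for $|x'|_\infty\ge R$. Set
$$\tilde f:=\omega_\varepsilon^{-1}\Big[\zeta\,\psi\Big(\frac{x_1-t_0}{\sqrt R}\Big)+(1-\zeta)\,\psi(x_1-t_0)\Big]\mathbf e_1,\qquad v:=\tilde f+\sum_cw_\varepsilon(\cdot-c).$$
The field $\tilde f$ vanishes for $x_1\ge t_0$, and

$$\|\nabla\tilde f\|_{L^2(Y)}^2\le C\omega_\varepsilon^{-2}R^{d-3/2}. \tag{7}$$

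The fields $u$ and $v$ agree outside $D$, so $u=\mathcal R_Dv$.

Any $\phi\in H^1_0(D)^d$ vanishes on $E$, and on $\partial B_1$ outside the cap. As $w$ is smooth up to $\partial B_1$,
$$a(w,\phi)=\int_{\partial B_1\cap\{x_1<t_0\}}\big(\partial_\nu w+\gamma(\operatorname{div}w)\nu\big)\cdot\phi.$$
The area of the cap tends to zero with $\varepsilon$. The trace and Poincaré inequalities therefore give numbers $\delta_\varepsilon\to0$, independent of $R$, such that
$$\|w_\varepsilon-w\|_{H^1}\le\delta_\varepsilon,\qquad|a(w_\varepsilon,\phi)|\le\delta_\varepsilon\|\nabla\phi\|_{L^2(B_1)}.$$
The same holds in every chamber. Taking $\phi=v-u$, for which $a(\phi,\phi)=a(v,\phi)$, we get
$$\|\nabla(v-u)\|_{L^2}\le C\|\nabla\tilde f\|_{L^2(Y)}+\delta_\varepsilon\sqrt N.$$

The difference $u-w(\cdot-c)$ vanishes on the part of $(c+B_L)\setminus(c+B_1)$ where $x_1>0$. Poincaré's inequality on each ball $c+B_L$ yields

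$$\sum_c\|u-w(\cdot-c)\|^2_{H^1(c+B_L)}\le C\big(\|\nabla\tilde f\|^2_{L^2(Y)}+\delta_\varepsilon^2N\big). \tag{8}$$

*Step 3: reversal.* Apply to $u$ the translates of $G_0$ by all the points $c$, and call the result $\hat u$. These sweeps act in the disjoint balls $c+B_L$, outside which $u$ vanishes in $\{x_1>0\}$. By (7), (8) and the Cauchy–Schwarz inequality,
$$\ell(\hat u)\le-N\eta_0+C\sum_c\|u-w(\cdot-c)\|_{H^1(c+B_L)}\le N\big(-\eta_0+C\delta_\varepsilon+C\omega_\varepsilon^{-1}R^{-1/4}\big).$$
This is negative if we choose first $\varepsilon$ small and then $R$ large. Since $\omega_\varepsilon\hat u$ is the image of $f$ under a sweep, the lemma follows. ∎

### 3.3 Repetition across scales

A field is *radial* if it has the form $\varphi(|x|)\,x/|x|$, and $\varphi$ is then its *profile*. The radial solutions have profiles $c_1r+c_2r^{1-d}$.

**Definition 4.** For a sweep $G$ and $O\in\mathrm O(d)$, let $G^O$ be the sweep whose domains are the images under $O$ of those of $G$. An *averaged sweep* is a finite product of operators $\int G^O\,dO$, where $dO$ is the Haar probability measure.

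The operator $\int G^O\,dO$ maps a radial field $u$ to a radial field. Its profile at $r$ is the mean of $(Gu)\cdot x/|x|$ over the sphere $|x|=r$. Replacements in centered balls and annuli are averaged sweeps.

**Lemma 7.** *There is $c_0>0$ with the following property. For every integer $j\ge0$ and every $\delta\in(0,1/2]$, there are $\varepsilon\in(0,\delta]$, $r_*\in[1-\delta,1+\delta]$ and an averaged sweep $\mathcal A$ with domains in $\Sigma_\delta$ such that, for every radial field $u$ satisfying*

$$u(x)=0\quad(|x|\le1-\varepsilon),\qquad u(x)=x\quad(1+\varepsilon\le|x|\le2), \tag{9}$$

*the profile of $\mathcal A\mathcal R_{\Sigma_\varepsilon}u$ at $r_*$ is at least $(1+c_0)^j$.*

*Proof.* Condition (9) determines $\mathcal R_{\Sigma_\varepsilon}u$ in $B_2$. For $j=0$, take $\varepsilon=\delta$, $r_*=1+\delta$ and $\mathcal A=I$.

Assume the statement for $j$. Fix $\delta$ and let $s>0$ be small compared with $\delta$. Apply the statement with $s/2$ in place of $\delta$, and let $\beta\ge(1+c_0)^j$ be the resulting value at $r_*$. Then perform replacements in the annuli $\{r_*-s<|x|<r_*\}$ and $\{r_*<|x|<1+\delta\}$. We obtain a radial field $v$ whose profile $\varphi$ vanishes up to $r_*-s$ and satisfies $\varphi(r_*)=\beta$ and $\varphi(1+\delta)=1+\delta$. The form of the radial solutions and the bound $\beta\ge1$ give

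$$\frac{s\varphi'}\beta=1+O(s)\ \text{ on }(r_*-s,r_*),\qquad\frac{|\varphi'|}\beta\le\frac C\delta\ \text{ on }(r_*,1+\delta). \tag{10}$$

Take $t_0$, $f$ and $G$ from Lemma 6. Put $\eta_1:=-\ell(Gf)>0$, and let $B_{L_1}$ contain the domains of $G$. Set $r_0:=r_*-st_0$, which exceeds $r_*$. For $O\in\mathrm O(d)$, use the local coordinates $x=O(r_0\mathbf e_1+sy)$. By (10), as $s\to0$,
$$\beta^{-1}O^{\mathsf T}v\big(O(r_0\mathbf e_1+sy)\big)\ \longrightarrow\ \mathbf e_1-f(y)\qquad\text{in }H^1(B_{L_1}).$$
The sweep $G$ fixes constants. It therefore changes the limit field by $f-Gf$, and $\ell(f-Gf)=\eta_1$. Consequently, for small $s$, the copy of $G$ in these coordinates changes $v$ by a field $\tilde v$ with
$$\int_{|x|>r_0}\tilde v\cdot\frac x{|x|}\,dx\ge\tfrac12\,\eta_1\beta s^d.$$

We can apply at least $c_1s^{1-d}$ such copies in disjoint balls of radius $L_1s$, where $c_1>0$ depends only on $d$ and $L_1$. Their integrals add up to at least $c_1\eta_1\beta s/2$. They are carried by the shell $\{r_0<|x|<r_0+L_1s\}$, whose volume is at most $CL_1s$. Hence, for some radius $r$ in this shell, the spherical mean of the radial component increases by at least $2c_0\beta$. Here $c_0>0$ depends only on $d$, $L_1$ and $\eta_1$, and not on $j$ or $\delta$.

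By (10), $\varphi(r)\ge(1-c_0)\beta$ for small $s$. Averaging the last sweep over $\mathrm O(d)$ thus gives a radial field whose profile at $r$ is at least $(1+c_0)\beta$. For small $s$, all the domains used and the sphere of radius $r$ lie in $\Sigma_\delta$. This proves the statement for $j+1$. ∎

## 4 Asynchronous primal Schur method under failures

### 4.1 Iterative stages

**Definition 5.** A *stage* of length $k\ge2$ on $J\subset\{1,\dots,p\}$ consists of $k-1$ delay-free steps updating the processes in $J$, followed by one synchronous step.

After a stage all copies are equal. We set
$$Z_J:=\sum_{i\in J}S^{(i)}+\sum_{i\notin J}M^{(i)},$$
which is positive definite by Assumption 1 and (3).

**Lemma 8.** *Under Assumptions 1 and 2, $S\preceq2Z_J$ for every $J$. If a vector $y$ agrees with $e^{(i)}$ on $\Gamma_i$ for all $i\notin J$, then the error after a stage on $J$ tends to $(I-Z_J^{-1}S)y$ as the length of the stage tends to infinity.*

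*Proof.* By (2), the error after a stage of length $k$ is $u_k$, where $u_1=\sum_iQ^{(i)}e^{(i)}$ and
$$u_{k+1}=Q_Ju_k+M^{-1}(Z_J-S)y,\qquad Q_J:=I-M^{-1}Z_J.$$
The fixed point of this recurrence is $(I-Z_J^{-1}S)y$. If all copies initially equal $y$, then $u_k=\Phi_ky$ with
$$\Phi_k=I-(I-Q_J^k)Z_J^{-1}S.$$
Assumption 2 gives $\rho(\Phi_k)<1$. For $k=2$, we have $\Phi_2=I-M^{-1}(2M-Z_J)M^{-1}S$, so $2M-Z_J$ must be positive definite. Hence $\rho(Q_J)<1$, which proves the second claim. Letting $k\to\infty$ gives $\rho(I-Z_J^{-1}S)\le1$, which is the first. ∎

Let $\pi_h$ be the orthogonal projection of $V$ onto $X_h$, and let $\mathcal I_h$ be nodal interpolation. On $V_h$, the projection $\pi_h$ preserves interface values. For a Lipschitz set $D$ with $\overline D\subset\Omega$, a *stage on $D$* is a stage on $J:=\{i:\Omega_i\subset D\}$. For this $J$ and a smooth function $\chi$, we define
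$$\mathcal R^h_D:=(I-Z_J^{-1}S)\pi_h\ \text{ on }V,\qquad\chi^hv:=\pi_h\mathcal I_h(\chi v)\ \text{ for }v\in X_h.$$

**Lemma 9.** *Consider a sequence of discretizations with $H\to0$ that satisfy Assumptions 1 and 2 with the same $\kappa$ and $\theta$.*

*(a) The operators $\mathcal R^h_D$ are self-adjoint, have norm at most $1$, and converge strongly to $\mathcal R_D$.*

*(b) If $\chi\in C_c^\infty(D)$ and $u_h\rightharpoonup u$ in $V$, then $\chi^h\mathcal R^h_Du_h\to\chi\mathcal R_Du$ in norm.*

*Proof.* We begin with three estimates. If $v\in V_h$ vanishes at the interface nodes, its restriction to $\Omega_i$, extended by zero, belongs to $V$. Hölder's inequality and the embedding $V\subset L^4$ give

$$\|v\|^2_{L^2(\Omega_i)}\le C|\Omega_i|^{1/2}a_i(v,v)\le CH\,a_i(v,v). \tag{11}$$

The orthogonal projections $u^\circ_h$ of a fixed $u\in V$ onto these functions thus tend weakly to zero, and $\|u^\circ_h\|^2=a(u,u^\circ_h)\to0$. The projection of $u$ onto $V_h$ is $\pi_hu+u_h^\circ$ and tends to $u$. Hence $\pi_h\to I$ strongly.

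Next let $v\in X_h$, and let $v_0\in V_h$ have the same interface values and vanish at the other nodes. The gradient of a nodal basis function has length at least $1/H$ on each simplex of its support. So $\|v_0\|^2_{L^2(\Omega_i)}\le CH^2\,v^{\mathsf T}(\operatorname{diag}A^{(i)}_{\Gamma\Gamma})v$. Moreover, $a_i(v-v_0,v-v_0)\le a_i(v_0,v_0)=v^{\mathsf T}A^{(i)}_{\Gamma\Gamma}v$. With (3), (11) and Assumption 1, we obtain

$$\|v\|^2_{L^2(\Omega_i)}\le CH\,|v|^2_{M^{(i)}},\qquad v\in X_h. \tag{12}$$

Finally, the standard interpolation estimate on each simplex gives, for any fixed smooth $\chi$,

$$\|\chi v-\mathcal I_h(\chi v)\|\le CH\|v\|,\qquad v\in V_h. \tag{13}$$

(a) Self-adjointness is immediate, and the norm bound follows from $S\preceq2Z_J$. Write $b(v,w):=w^{\mathsf T}Z_Jv$ on $X_h$. Then $\|v\|^2\le2b(v,v)$. Also, $b(v,w)=a(v,w)$ whenever $w$ vanishes on the subdomains outside $J$.

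Fix $u\in V$ and put $v_h:=Z_J^{-1}S\pi_hu$, so that $b(v_h,w)=a(u,w)$ for all $w\in X_h$. It follows that $b(v_h,v_h)\le2\|u\|^2$. By (12), $v_h\to0$ in $L^2(\Omega\setminus D)$, so every weak limit point $v$ of $v_h$ lies in $H^1_0(D)^d$.

For $\phi\in C_c^\infty(D)^d$, the fields $\phi_h:=\pi_h\mathcal I_h\phi$ tend to $\phi$ and eventually vanish on the subdomains outside $J$. Hence $a(v,\phi)=a(u,\phi)$, which identifies $v=u-\mathcal R_Du$. The whole sequence $v_h$ therefore converges weakly to $v$, and
$$\tfrac12\|v_h-\phi_h\|^2\le b(v_h-\phi_h,v_h-\phi_h)=a(u,v_h)-2a(u,\phi_h)+\|\phi_h\|^2\ \longrightarrow\ \|v-\phi\|^2.$$
Letting $\phi\to v$ proves that $v_h\to v$ in norm. Thus $\mathcal R^h_Du=\pi_hu-v_h\to\mathcal R_Du$.

(b) For a constant sequence, the claim follows from (a) and (13). By linearity, we may assume $u=0$. Then $w_h:=\mathcal R^h_Du_h$ tends weakly to zero by (a), hence also in the $L^2$ norm.

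We use the interior estimate argument of [17]. If $\phi\in V_h$ vanishes on the subdomains outside $J$, so does $\pi_h\phi$, and
$$a(w_h,\phi)=a(u_h,\pi_h\phi)-b(Z_J^{-1}S\pi_hu_h,\pi_h\phi)=0.$$
Taking $\phi=\mathcal I_h(\chi^2w_h)$ and using (13) gives $a(w_h,\chi^2w_h)\to0$. By the product rule,
$$\|\chi w_h\|^2=a(w_h,\chi^2w_h)+O\big(\|w_h\|^2_{L^2}\big)\ \longrightarrow\ 0.$$
One more use of (13) gives $\chi^hw_h\to0$. ∎

### 4.2 Divergence under repeated failures

**Definition 6.** A set $F$ of processes *matches* $B_1$ if it contains every $i$ with $\Omega_i\subset B_1$, and $\Omega_i\subset\overline{B_{1+H}}$ for all $i\in F$.

For instance, if each compute node holds a region of diameter at most $H$, the processes on the nodes meeting $B_1$ form such a set.

**Theorem 1.** *For every $\Lambda>1$ there is $H_0>0$, depending only on $\Lambda$, $\kappa$, $\theta$, the ball and the continuous elasticity operator, with the following property. Let $H\le H_0$, let Assumptions 1 and 2 hold, and let $F$ match $B_1$. Then, in reset mode as well as in rollback mode, there is a delay-free scenario such that:*

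1. *it is periodic after at most one initial step, and every process is updated in each period;*
2. *each period contains at least one failure, and every failure is a failure of $F$;*
3. *for almost every initial guess, the norm of the error at the end of every sufficiently late period exceeds $\Lambda^m$, where $m$ is the number of failures so far.*

*Proof.* By Lemma 7 with $\delta=1/2$, choose $\varepsilon$, $r_*$ and $\mathcal A$ so that the value $\beta$ obtained at $r_*$ exceeds $50\Lambda+2$. Let $\chi$ be a smooth function of $|x|$ that equals $1$ on $B_{1-\varepsilon/2}$ and $0$ outside $B_{1+\varepsilon/2}$. Put
$$\mathcal G:=\mathcal R_{\{r_*<|x|<3\}}\,\mathcal A\,\mathcal R_{\Sigma_\varepsilon},$$
and define on $V$

$$\mathcal T:=\begin{cases}\mathcal G\,(\mathcal R_{B_2}-\chi\mathcal R_{B_2})&\text{in reset mode},\\[2pt] \mathcal G\,(\mathcal R_{B_3}\mathcal R_{B_2}+\chi\mathcal R_{B_2}-\chi\mathcal R_{B_3}\mathcal R_{B_2})&\text{in rollback mode}.\end{cases} \tag{14}$$

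*Step 1: $\rho(\mathcal T)>\Lambda$.* The operator $\mathcal T$ preserves the radial fields supported in $\overline{B_3}$. Let $u$ be such a field whose profile equals $2$ at $r=2$. Then $v:=\mathcal R_{B_2}u$ equals $x$ in $B_2$, and $(1-\chi)v$ satisfies (9).

In reset mode, the profile at $r_*$ before the last replacement in $\mathcal G$ is therefore $\beta$. In rollback mode, $\mathcal R_{B_3}v=0$, so $\mathcal G$ is applied to $\chi v=v-(1-\chi)v$. Since $\mathcal A\mathcal R_{\Sigma_\varepsilon}$ fixes $v$, that profile is $r_*-\beta$. In both modes its modulus is at least $\beta-2$.

On $[r_*,3]$, the last replacement produces a multiple of the decreasing function $3^dr^{1-d}-r$. For $d\in\{2,3\}$, the ratio of its values at $2$ and at $1/2$ exceeds $1/25$. Thus, on these radial fields, $\mathcal T$ multiplies the value of the profile at $2$ by a fixed factor of modulus at least $(\beta-2)/50>\Lambda$. That value is a bounded linear functional, so $\rho(\mathcal T)>\Lambda$.

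*Step 2: discretization.* Define $\mathcal T^h$ by replacing each $\mathcal R_D$ by $\mathcal R^h_D$, including under the integrals over $\mathrm O(d)$, and $\chi$ by $\chi^h$.

Consider any sequence of admissible discretizations with $H\to0$. By Lemma 9(a) and dominated convergence, the discrete versions of $\mathcal G$ and of the term without $\chi$ in (14) have norm at most $1$ and converge strongly. The terms of (14) containing $\chi$ are compact by interior elliptic regularity. By Lemma 9, their discrete versions satisfy the hypothesis on $\mathcal K_n$ in Lemma 3.

That lemma and Step 1 rule out a sequence along which $\rho(\mathcal T^h)\le\Lambda$. Hence there is $H_0\in(0,\varepsilon/2)$ such that $\rho(\mathcal T^h)>\Lambda$ whenever $H\le H_0$. As $\mathcal T^h$ maps into $X_h$, its restriction to $X_h$ has the same spectral radius.

*Step 3: realization.* Fix such a discretization. There are finitely many sets $J$, so $\mathcal T^h|_{X_h}$ is a finite convex combination of the matrices obtained by fixing the rotations in $\mathcal A$. With each choice of rotations we associate the following *cycle*, which starts from a common error $e$:

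1. Perform a stage on $B_2$.
2. In rollback mode only, take a checkpoint and then perform a stage on $B_3$.
3. Let $F$ fail.
4. Perform a stage on each domain of $\mathcal G$ in order, starting with $\Sigma_\varepsilon$.

Let $e'$ be the common error just before the failure, and let $e''$ be the error restored on $F$. Since $H<\varepsilon/2$, a subdomain not contained in $\Sigma_\varepsilon$ is of one of two kinds. Either it belongs to $F$ and $\chi=1$ on it, or it does not belong to $F$ and $\chi=0$ on it. Lemma 8 therefore applies to the stage on $\Sigma_\varepsilon$ with
$$y=e'+\chi^h(e''-e').$$

In rollback mode a cycle is linear in $e$. In reset mode it is affine, and its linear part is obtained by setting $e''=e^0=0$. In both modes, Lemma 8 shows that the linear part tends to the corresponding matrix in the convex combination as the stage lengths tend to infinity.

By continuity of the spectral radius, we can fix finite stage lengths for which the convex combination still has spectral radius above $\Lambda$. Lemma 2 then gives a concatenation of $q$ cycles that acts as
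$$e\mapsto\Phi e+\Psi e^0,$$
where $\Phi$ has an eigenvalue $\sigma$ with $|\sigma|>\Lambda^q$, and $\Psi=0$ in rollback mode. This concatenation is our period. It contains $q$ failures and updates every process.

*Step 4: growth.* Let $\xi$ be a left eigenvector of $\Phi$ for $\sigma$, and let $e_n$ be the error after $n$ periods. Then
$$\xi e_n+\frac{\xi\Psi e^0}{\sigma-1}=\sigma^n\Big(\xi e_0+\frac{\xi\Psi e^0}{\sigma-1}\Big).$$
We may start at once, so that $e_0=e^0$, or after one synchronous step, so that $e_0=(I-M^{-1}S)e^0$. In each case the bracket is a linear functional of $e^0$. The two functionals differ by $\xi M^{-1}S\ne0$, so one of them is nonzero for almost every $e^0$. With that start, $\|e_n\|$ grows at least like $|\sigma|^n$, and it eventually exceeds $\Lambda^{qn}$. ∎

**Corollary 1.** *Let Assumption 1 hold and let $H\le H_0$, with $H_0$ given by Theorem 1 for $\Lambda=2$. Then, without any failure, the iteration fails to converge for some initial guess and some periodic schedule with bounded delays. In particular, condition (1) is false. For the splitting (4), this holds for every $\alpha\ge1$ with the same $H_0$.*

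*Proof.* If Assumption 2 fails, such a schedule exists by definition. Otherwise take the rollback scenario of Theorem 1, which needs no initial step because $\Psi=0$. Remove each failure and, until the next update of $j\in F$, let $\tau^i_j(k)$ be the time of the checkpoint for all $i$. The computed values are unchanged, and the delays are bounded by the period. Finally, (1) would imply convergence for this schedule [9]. ∎

### 4.3 Some stable cases

The next two results adapt known arguments. The first uses the surrogate function of incremental majorization-minimization [16], together with local recovery in the spirit of [12, 15]. We say that a failure of $F$ is *locally recovered* if, before any other process is updated, the copies in $F$ are replaced by the limit of repeated delay-free steps with $P^{(k)}=F$.

**Theorem 2.** *Let Assumption 1 hold, and let each $M^{(i)}-S^{(i)}$ be positive definite on $\Gamma_i$. Then every delay-free iteration without failures converges to the solution. This remains true with infinitely many failures, provided each is locally recovered.*

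*Proof.* On tuples $\mathbf v=(e^{(i)}|_{\Gamma_i})_i$, define a norm by
$$\|\mathbf v\|_*^2:=\min_u\Big(|u|_S^2+\sum_i|u-e^{(i)}|^2_{M^{(i)}-S^{(i)}}\Big).$$
The minimizer is $\bar u=\sum_iQ^{(i)}e^{(i)}$. The step $U_P$ that updates a set $P$ replaces $e^{(i)}$ by $\bar u$ for $i\in P$. It thus decreases the squared norm by at least $\sum_{i\in P}|\bar u-e^{(i)}|^2_{M^{(i)}-S^{(i)}}$, and it satisfies the hypothesis of Lemma 1.

In particular, $U_F^\infty:=\lim_kU_F^k$ exists. It has the same fixed points as $U_F$ and satisfies the same hypothesis. It gives the processes in $F$ the error
$$Z_F^{-1}\sum_{i\notin F}\big(M^{(i)}-S^{(i)}\big)e^{(i)},$$
which does not depend on their previous copies. A locally recovered failure therefore acts as $U_F^\infty$.

By Lemma 1 the tuples converge. Every process is updated infinitely often, so the limit satisfies $e^{(i)}=\bar u$ on $\Gamma_i$ for all $i$. Then $\bar u=(I-M^{-1}S)\bar u$, and $\bar u=0$. ∎

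**Theorem 3.** *Under Assumption 1, consider either*

*(a) the synchronous iteration, with $S^{(i)}\preceq2M^{(i)}$ for all $i$, or*

*(b) conjugate gradients preconditioned by $M$, restarted from $\sum_iI^{(i)}z^{(i)}$ after each failure.*

*After $m$ failures in reset mode, of any sets and at any times,*
$$\sum_i|e^{(i)}|^2_{M^{(i)}}\le(m+1)\,|e^0|_M^2.$$
*When all copies agree, the left-hand side equals $|e|_M^2$.*

*Proof.* Call the left-hand side $\mathcal E$. Let $N^{(i)}$ be symmetric with $-M^{(i)}\preceq N^{(i)}\preceq M^{(i)}$, and let $u:=M^{-1}\sum_iN^{(i)}e^{(i)}$. Then
$$|u|_M^2=\sum_iu^{\mathsf T}N^{(i)}e^{(i)}\le\sum_i|u|_{M^{(i)}}|e^{(i)}|_{M^{(i)}}\le|u|_M\sqrt{\mathcal E}.$$
The choice $N^{(i)}=M^{(i)}-S^{(i)}$ shows that a synchronous step does not increase $\mathcal E$. The choice $N^{(i)}=M^{(i)}$ shows the same for a restart.

Conjugate gradients decrease the Euclidean norm of the error [11, Section 6]. Applied to $M^{-1/2}SM^{-1/2}$, this means that the preconditioned steps decrease $|e|_M$. Finally, a reset increases $\mathcal E$ by at most $|e^0|_M^2$. ∎

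**Remark.** For the splitting (4) with $\alpha>d(d+1)$ and $H\le H_0$, Theorems 1, 2 and 3 all apply to the same solver and the same problem.

## 5 Conclusions

The resilience that the asynchronous primal Schur method has under condition (1) does not extend to isotropic elasticity on fine decompositions. Each failure creates a jump, pauses can turn the jump into a large smooth error, and the next failure can start from that error. Damping does not remove this possibility. Restarted preconditioned conjugate gradients have a far better worst-case bound under resets. For sufficiently damped splittings in the delay-free model, local recovery of the failed copies restores convergence.

Theorem 1 is a worst-case statement, so it does not contradict the runs with five failures reported in [9]. The threshold $H_0$ comes from a compactness argument and is not explicit. The pauses may be long, and their lengths depend on the mesh and on the damping. We have not estimated how likely such scenarios are on an actual machine.
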